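\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Picking Up the Slack:\\
A Short Convergence Proof for Slack Polyak Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Polyak methods set their step size from the sampled loss.
The variants \texttt{SPSL1} and \texttt{SPSL2} of Gower, Blondel, Gazagnadou
and Pedregosa also maintain a slack variable, and their convergence was
established by rewriting them as online SGD on time-varying surrogate
objectives. We replace this analysis with one inequality, proved in three
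lines from the optimality condition of the step. It uses no surrogate, no
formula for the update and no bound on the slack. It gives the main theorem,
on \texttt{SPSL1} for smooth convex losses, with smaller constants and without
requiring relaxation. The two results for Lipschitz losses follow from the
same inequality. We also correct a quantifier in the statement of the main
theorem.
\end{abstract}

\section{Introduction}

The Polyak step size frees \texttt{SGD} (stochastic gradient descent) from
much of its tuning, provided the model can fit every data
point~\cite{ALIG,SPS}. To depend less on this \emph{interpolation} property,
Gower, Blondel, Gazagnadou and Pedregosa~\cite{Slack} ask only that each loss
fall below a common \emph{slack} variable, which is learned along with the
weights. A linear penalty on the slack gives their \texttt{SPSL1} method, and
a quadratic penalty gives \texttt{SPSL2}.

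Their main result, Theorem~6.1 in~\cite{Slack}, is that on smooth convex
losses \texttt{SPSL1} converges at the rate $\mathcal{O}(1/T)$, up to a
constant that vanishes under interpolation. Here we look for a direct reason
why this is true. Our contributions are as follows.

\paragraph{A One-Step Inequality.} We compare each step with a point whose
slack is chosen \emph{after} the data point is sampled. This gives
Lemma~\ref{lem:step}, the only lemma that our convergence proofs use.

\paragraph{Shorter Proofs, Smaller Constants.} The main theorem then follows
as in the textbook analysis of \texttt{SGD}, and so do Theorems~6.2 and~7.1
of~\cite{Slack}. The bounds in~\cite{Slack} contain a factor $1/(1-\gamma)$,
where $\gamma<1$ is a relaxation parameter introduced for the analysis. This
factor disappears, so the unrelaxed methods are covered too.

\paragraph{The Reference Slack.} Theorem~6.1 of~\cite{Slack} is stated for an
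arbitrary reference slack $s^\star$, while its proof takes $s^\star=0$. We
prove the stated bound whenever $s^\star\notin(0,2s^0)$, where $s^0\ge0$ is
the initial slack. This includes $s^\star=0$, and it includes every $s^\star$
under the usual initialization $s^0=0$. For each remaining ratio
$s^\star/s^0$ we give a counterexample.

\section{Related work}

\paragraph{Setup and Notation.}
Throughout, $\ell_1,\ldots,\ell_n:\R^d\to\R$ are convex and non-negative, and
$\ell=\frac1n\sum_{i=1}^n\ell_i$. We write $\nabla\ell_i(w)$ for the gradient,
or for a fixed choice of subgradient. If $\ell_i$ is $\sigma$--Lipschitz then
$\norm{\nabla\ell_i(w)}\le\sigma$. If it is $L_{\max}$--smooth then
\begin{equation}\label{eq:smooth}
\ell_i(v)\le\ell_i(w)+\dotprod{\nabla\ell_i(w),v-w}
+\tfrac{L_{\max}}{2}\norm{v-w}^2\qquad\mbox{for all }v,w\in\R^d .
\end{equation}
The iterates are pairs $z^t=(w^t,s^t)\in\R^{d+1}$ of weights and slack, with
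$z^0$ given. For $T\ge1$ and a reference point
$z^\star=(w^\star,s^\star)$, which need not be a minimizer, we let
\[
\bar w^T=\frac1T\sum_{t=0}^{T-1}w^t
\qquad\mbox{and}\qquad
D_t=\norm{z^t-z^\star}^2=\norm{w^t-w^\star}^2+(s^t-s^\star)^2 .
\]

\paragraph{Slack methods as online \texttt{SGD}.}
The methods of~\cite{Slack} descend from the Passive-Aggressive
algorithms~\cite{PA}, and their analysis follows the online \texttt{SGD}
viewpoint of~\cite{TASPS}. The proof of the main theorem
\cite[Appendix~F]{Slack} first solves for the step in closed form and
recognizes it as a stochastic gradient step on a surrogate. It then
establishes a growth identity for the surrogate, its convexity (through the
Hessian), a lower bound on it in terms of $\ell$, and the non-negativity of
the slack. These feed into an \texttt{SGD} argument. We know of no other proof
of this theorem. Garrigos, Gower and Schaipp~\cite{FUVAL} later used the
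surrogate route for a method with one slack per data point, and their smooth
bound also contains $1/(1-\gamma)$. Orabona and D'Orazio~\cite{OD} use a
different surrogate to unify Polyak methods that carry no slack between
iterations.

\paragraph{Model-based methods.}
Analyzing a proximal step through its optimality condition and then completing
a square is a standard technique. We take it from Asi and
Duchi~\cite[Lemmas~3.3 and~3.4]{AD}; see also~\cite{DD,SGT}. Meng and
Gower~\cite{MG} and the authors of~\cite{FUVAL} applied the model-based theory
to relatives of \texttt{SPSL1} on Lipschitz losses, with a finite penalty in
place of the constraint.

Applied directly to \texttt{SPSL1}, this technique needs a reference point that
satisfies every sampled constraint. In general that means
$s^\star\ge\max_i\ell_i(w^\star)$, which allows $s^\star=0$ only under
interpolation. What we add is a way around this requirement. We test
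optimality at a slack that depends on the sample, and absorb its distance from
$s^\star$ into the proximal term of the slack.

\section{Variational perspective of one step}

\subsection{The methods}

At iteration $t$, sample $i$ uniformly from $\{1,\ldots,n\}$, independently of
the past, and let $g=\nabla\ell_i(w^t)$. Linearizing the constraint
$\ell_i(w)\le s$ gives the halfspace
\[
H=\left\{(w,s)\;:\;\ell_i(w^t)+\dotprod{g,w-w^t}\le s\right\}.
\]
For a slack parameter $\lambda>0$ and a relaxation parameter
$\gamma\in(0,1]$, both methods read
\begin{equation}\label{eq:method}
\hat z=(\hat w,\hat s)=\argmin_{z=(w,s)\in H}\ \tfrac12\norm{z-z^t}^2+\varphi(s),
\qquad z^{t+1}=(1-\gamma)z^t+\gamma\hat z .
\end{equation}
The choice $\varphi(s)=\lambda s$ is the version of \texttt{SPSL1} analyzed
in~\cite{Slack}, and $\varphi(s)=\frac\lambda2s^2$ is \texttt{SPSL2}.

Let $\delta=(\delta_w,\delta_s)=\hat z-z^t$. We use two facts about $\hat z$.
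It is feasible,
\begin{equation}\label{eq:feas}
\ell_i(w^t)+\dotprod{g,\delta_w}\le\hat s ,
\end{equation}
and by first-order optimality and the convexity of $\varphi$,
\begin{equation}\label{eq:opt}
\dotprod{\delta,\hat z-z}\le\varphi'(\hat s)(s-\hat s)
\le\varphi(s)-\varphi(\hat s)\qquad\mbox{for all }z=(w,s)\in H .
\end{equation}

\subsection{Moving the reference slack}

The point $z^\star$ may lie outside $H$, but changing its last coordinate is
enough to bring it inside.

\begin{lemma}[One step]\label{lem:step}
For every $z^\star\in\R^{d+1}$ and every $m\ge\ell_i(w^\star)$,
\begin{equation}\label{eq:step}
2\varphi(\hat s)+\norm{\delta_w}^2
\le\frac{D_t-D_{t+1}}{\gamma}+2\varphi(m)+(m-s^\star)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the convexity of $\ell_i$, the point $y=(w^\star,m)$ belongs to $H$.
Expanding $D_{t+1}=\norm{z^t+\gamma\delta-z^\star}^2$ and substituting
$z^t=\hat z-\delta$ gives
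\begin{align*}
\frac{D_{t+1}-D_t}{\gamma}
&=2\dotprod{\delta,\hat z-z^\star}-(2-\gamma)\norm{\delta}^2\\
&\le2\dotprod{\delta,\hat z-y}+2\delta_s(m-s^\star)-\delta_s^2-\norm{\delta_w}^2\\
&\le2\varphi(m)-2\varphi(\hat s)+(m-s^\star)^2-\norm{\delta_w}^2 .
\end{align*}
The second line uses $y-z^\star=(0,m-s^\star)$ and $\gamma\le1$. The third
uses~\eqref{eq:opt} and $2ab-a^2\le b^2$.
\end{proof}

\section{Convergence of \texttt{SPSL1}}

Let $\varphi(s)=\lambda s$. By~\eqref{eq:feas} and
$\norm{\delta_w+\lambda g}^2\ge0$, the left side of~\eqref{eq:step} satisfies
\[
2\lambda\hat s+\norm{\delta_w}^2
\ge2\lambda\ell_i(w^t)+2\lambda\dotprod{g,\delta_w}+\norm{\delta_w}^2
\ge2\lambda\ell_i(w^t)-\lambda^2\norm{g}^2 .
\]
Hence, for every $m\ge\ell_i(w^\star)$,
\begin{equation}\label{eq:key}
2\lambda\ell_i(w^t)-\lambda^2\norm{g}^2
\le\frac{D_t-D_{t+1}}{\gamma}+2\lambda m+(m-s^\star)^2 .
\end{equation}
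With $m=\ell_i(w^\star)$ this has the form of the usual inequality for
\texttt{SGD} with step size $\lambda$, plus one extra square. All that remains
is to sum it over $t$, which we do in Appendix~\ref{sec:proofsmooth}.

\begin{theorem}\label{theo:smooth}
Let each $\ell_i$ be $L_{\max}$--smooth, let $0<\lambda<1/L_{\max}$ and let
$\gamma\in(0,1]$. For all $z^0,z^\star\in\R^{d+1}$, the \texttt{SPSL1}
iterates satisfy
\begin{equation}\label{eq:main}
(1-\lambda L_{\max})\,\E{\ell(\bar w^T)}
\le\frac{D_0}{2\gamma\lambda T}+\ell(w^\star)
+\frac{1}{2\lambda n}\sum_{i=1}^n\left(\ell_i(w^\star)-s^\star\right)^2 .
\end{equation}
If in addition $s^0\ge0$ and $\lambda\le1/(2L_{\max})$, then $s^t\ge0$ for
all $t$.
\end{theorem}

We now recover Theorem~6.1 of~\cite{Slack}. For $\gamma\in(0,1)$, $s^0\ge0$
and $\lambda\le1/(2L_{\max})$, it asserts that $s^t\ge0$ and that
\begin{equation}\label{eq:old}
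\E{\ell(\bar w^T)}
\le\frac{D_0}{2\gamma\lambda T(1-\gamma)(1-\lambda L_{\max})}
+\frac1n\sum_{i=1}^n
\frac{(\ell_i(w^\star)+\lambda)^2-\lambda^2}
{2\gamma\lambda(1-\gamma)(1-\lambda L_{\max})} .
\end{equation}
When every $\ell_i(w^\star)$ is zero and $\lambda=1/(2L_{\max})$, this becomes
the second bound of that theorem,
\begin{equation}\label{eq:oldinter}
\E{\ell(\bar w^T)}\le\frac{2L_{\max}D_0}{\gamma(1-\gamma)T} .
\end{equation}
Setting $s^\star=0$ in~\eqref{eq:main} gives
\begin{equation}\label{eq:new}
\E{\ell(\bar w^T)}
\le\frac{\norm{w^0-w^\star}^2+(s^0)^2}{2\gamma\lambda T(1-\lambda L_{\max})}
+\frac1n\sum_{i=1}^n
\frac{(\ell_i(w^\star)+\lambda)^2-\lambda^2}{2\lambda(1-\lambda L_{\max})} .
\end{equation}
This is~\eqref{eq:old} at $s^\star=0$, with its first term multiplied by
$1-\gamma$ and its second by $\gamma(1-\gamma)\le\frac14$.
Since~\eqref{eq:old} depends on $s^\star$ only through $(s^0-s^\star)^2$, it
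follows that \emph{\eqref{eq:old} and~\eqref{eq:oldinter} hold for every
$s^\star\notin(0,2s^0)$}. The statement in~\cite{Slack} does not exclude this
interval, but the exclusion is needed.

\begin{lemma}[The excluded values of $s^\star$]\label{lem:counter}
For each $\theta\in(0,2)$ there is an instance satisfying the hypotheses
of~\eqref{eq:old}, with $s^0>0$, on which~\eqref{eq:old} fails for
$s^\star=\theta s^0$. The bound~\eqref{eq:oldinter} can also fail for
$s^\star=s^0$.
\end{lemma}

For nonsmooth losses we only change the choice of $m$ and the bound on
$\norm{g}$.

\begin{theorem}\label{theo:lip}
Let each $\ell_i$ be $\sigma$--Lipschitz, let $\lambda>0$ and let
$\gamma\in(0,1]$. Given $w^\star\in\R^d$, let $M=\max_i\ell_i(w^\star)$ and
$s^\star=M+\lambda$. For every $z^0$, the \texttt{SPSL1} iterates satisfy
\[
\E{\ell(\bar w^T)}\le\frac{D_0}{2\gamma\lambda T}
+\frac\lambda2\left(1+\sigma^2\right)+M .
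\]
\end{theorem}

Enlarging $\sigma^2$ to $(1+\gamma)\sigma^2$ and dividing the right side by
$1-\gamma$ gives Theorem~6.2 of~\cite{Slack}, whose proof uses the same
$s^\star$. The hypothesis $s^0\ge-\lambda\sigma^2$ made there is not needed.

\begin{remark}
As first defined in~\cite{Slack}, \texttt{SPSL1} has $\gamma=1$ and the
additional constraint $s\ge0$. The bounds of Theorems~\ref{theo:smooth}
and~\ref{theo:lip} hold for this method as well. Indeed,~\eqref{eq:opt} then
holds on $H\cap\{s\ge0\}$, and this set contains the point $y$ of
Lemma~\ref{lem:step} because $m\ge\ell_i(w^\star)\ge0$.
\end{remark}

\section{Convergence of \texttt{SPSL2}}

With the quadratic penalty, the left side of~\eqref{eq:step} controls the
square of the sampled loss.

\begin{theorem}\label{theo:L2}
Let each $\ell_i$ be $\sigma$--Lipschitz, let $\lambda>0$ and let
$\gamma\in(0,1]$. For all $z^0,z^\star\in\R^{d+1}$ and all numbers
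$m_i\ge\ell_i(w^\star)$, the \texttt{SPSL2} iterates satisfy
\[
\frac1n\sum_{i=1}^n\E{\ell_i(\bar w^T)^2}
\le\left(\frac1\lambda+\sigma^2\right)
\left(\frac{D_0}{\gamma T}
+\frac1n\sum_{i=1}^n\left(\lambda m_i^2+(m_i-s^\star)^2\right)\right).
\]
\end{theorem}

In the notation of~\cite{Slack}, $\hat\lambda=1/(1+\lambda)$ and
\[
\frac{1}{C(\hat\lambda)}
=\frac{\hat\lambda^2+(1-\hat\lambda)(\hat\lambda+\sigma^2)}{1-\hat\lambda}
=\frac1\lambda+\sigma^2 .
\]
For $m_i=M=\max_j\ell_j(w^\star)$ and $s^\star=M/\hat\lambda$, the average on
the right side of Theorem~\ref{theo:L2} equals
$\lambda(1+\lambda)M^2=(1-\hat\lambda)M^2/\hat\lambda^2$. We thus obtain
Theorem~7.1 of~\cite{Slack} without its factor $1/(1-\gamma)$. Here we read
that theorem as it is proved in \cite[Appendix~G]{Slack}, with convex losses,
this value of $s^\star$, and $\sigma$ in the definition of $C(\hat\lambda)$.

\section{Conclusion}

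The convergence theorems for \texttt{SPSL1} and \texttt{SPSL2} follow from the
variational problem that defines the two methods, and this problem never has
to be solved. Each of its two proximal terms has one job. The term in $w$ pays
for moving along the linearized loss, and the term in $s$ pays for moving the
reference slack into the sampled halfspace. Since Lemma~\ref{lem:step} holds
for every sample, summing it also gives bounds for online sequences of convex
losses.

\appendix

\section{Convergence theory of \texttt{SPSL1}}

\subsection{Proof of Theorem~\ref{theo:smooth}}\label{sec:proofsmooth}

\begin{proof}
By~\eqref{eq:smooth},
$0\le\ell_i(w^t-g/L_{\max})\le\ell_i(w^t)-\norm{g}^2/(2L_{\max})$, which is
the familiar bound $\norm{g}^2\le2L_{\max}\ell_i(w^t)$. Thus~\eqref{eq:key}
with $m=\ell_i(w^\star)$, divided by $2\lambda$, gives
\[
(1-\lambda L_{\max})\,\ell_i(w^t)
\le\frac{D_t-D_{t+1}}{2\gamma\lambda}+\ell_i(w^\star)
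+\frac{(\ell_i(w^\star)-s^\star)^2}{2\lambda} .
\]
Take expectations, using that $i$ is uniform and independent of $w^t$, and
average over $t=0,\ldots,T-1$. The distances telescope and $D_T\ge0$, so
Jensen's inequality gives~\eqref{eq:main}.

The sign of the slack is a separate claim, which the rate did not use. Suppose
that $\lambda\le1/(2L_{\max})$ and $s^t\ge0$. The point
$\hat z+(g,\norm{g}^2)$ lies in $H$, and at this point~\eqref{eq:opt} reads
$\dotprod{g,\delta_w}\ge-(\hat s-s^t+\lambda)\norm{g}^2$. Substituting
into~\eqref{eq:feas},
\[
(1+\norm{g}^2)\,\hat s\ \ge\ \ell_i(w^t)-\lambda\norm{g}^2+s^t\norm{g}^2\ \ge\ 0 .
\]
Hence $s^{t+1}=(1-\gamma)s^t+\gamma\hat s\ge0$, and the claim follows by
induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:counter}}

\begin{proof}
Take $n=d=1$ and the Huber loss, $\ell(w)=w^2/2$ for $|w|\le1$ and
$\ell(w)=|w|-\frac12$ otherwise. Then $L_{\max}=1$, and $w^\star=0$ has zero
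loss. Whenever $w^t\ge1$, the point $\hat z$ is the projection of
$z^t-(0,\lambda)$ onto $H=\{(w,s):w-\frac12\le s\}$.

Let $c=\gamma\lambda/2$ and start at $z^0=(1+cT,\frac12+cT)$, on the boundary
of $H$. From a boundary point the step is $\delta=-\frac\lambda2(1,1)$, so
$z^t=z^0-ct(1,1)$ for $t\le T$. Therefore
$\ell(\bar w^T)=\frac12+\frac c2(T+1)$. With $s^\star=\theta s^0$, the right
side of~\eqref{eq:old} divided by its left side tends to
\[
\frac{1+(1-\theta)^2}{2(1-\gamma)(1-\lambda)}\qquad\mbox{as }T\to\infty .
\]
For $\theta\in(0,2)$ this limit is less than one once $\gamma$ and $\lambda$
are small enough.

For~\eqref{eq:oldinter}, take $\gamma=\lambda=\frac12$, $w^0=1$ and
$s^0=s^\star=T$. As long as $w^t=1$ and $s^t\ge1$, the point $z^t-(0,\lambda)$
already lies in $H$. Thus $z^t=(1,T-t/4)$ for all $t<T$, and
$\ell(\bar w^T)=\frac12$. The right side of~\eqref{eq:oldinter} is $8/T$,
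which is smaller when $T>16$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lip}}

\begin{proof}
Using $m=M$, $s^\star=M+\lambda$ and $\norm{g}\le\sigma$ in~\eqref{eq:key}
gives
\[
\ell_i(w^t)\le\frac{D_t-D_{t+1}}{2\gamma\lambda}
+\frac\lambda2\left(1+\sigma^2\right)+M .
\]
Take expectations, average over $t=0,\ldots,T-1$ and apply Jensen's inequality.
\end{proof}

\section{Convergence theory of \texttt{SPSL2}}

\begin{proof}[Proof of Theorem~\ref{theo:L2}]
By~\eqref{eq:feas}, $0\le\ell_i(w^t)\le\hat s+\sigma\norm{\delta_w}$. The
Cauchy--Schwarz inequality, followed by Lemma~\ref{lem:step} with
$\varphi(s)=\frac\lambda2s^2$ and $m=m_i$, gives
\[
\frac{\ell_i(w^t)^2}{1/\lambda+\sigma^2}
\le\lambda\hat s^2+\norm{\delta_w}^2
\le\frac{D_t-D_{t+1}}{\gamma}+\lambda m_i^2+(m_i-s^\star)^2 .
\]
Take expectations and average over $t=0,\ldots,T-1$. Each $\ell_i^2$ is convex,
being the square of a non-negative convex function, so Jensen's inequality
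gives the result.
\end{proof}

\end{document}
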